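# THE EXACT MINIMAX ERROR OF HIGH-DIMENSIONAL MULTIVARIATE REGRESSION UNDER REPLACEMENT OUTLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The breakdown point tells us whether the error of an estimator stays finite when a fraction $\varepsilon$ of the observations is replaced arbitrarily. We determine how small this error can be made when the errors are normal and the number $pq$ of coefficients is of larger order than the sample size $n$. We treat location with known covariance, and regression on regular designs with $p\to\infty$, where the error covariance is known or $q=o(n)$. Relative to the risk of least squares on clean data, the best squared error that can be guaranteed with probability tending to one is $(1+\sqrt\varepsilon)/(1-\sqrt\varepsilon)$ for $\varepsilon\le1/4$, and $2(1-\varepsilon)/(1-2\varepsilon)$ for $1/4\le\varepsilon<1/2$. A single estimator, defined by an exhaustive search, attains the whole curve without knowing $\varepsilon$.

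*Key words and phrases:* Breakdown point, efficiency, high dimensions, minimax estimation, replacement contamination.

## 1. Introduction

Suppose that $q$ responses depend on $p$ predictors through $\mathbf y_i=\mathcal B^t\mathbf x_i+\mathbf e_i$, $i=1,\dots,n$, with fixed $\mathbf x_i$ and independent $N(0,\Sigma)$ errors. The choice $p=1$, $x_i=1$ gives the location model. Before we see the sample, some of its rows are replaced by arbitrary values, which may depend on the whole sample and on the parameters. This is the contamination behind the finite-sample breakdown point (Donoho and Huber (1983)).

Van Aelst and Willems (2005) obtained the breakdown point and efficiency of S-estimators in this model. They compared versions with 25% and 50% breakdown, saw that both become highly efficient as $q$ grows, and warned that their inference does not account for the bias caused by outliers. Efficiency and breakdown point describe the two ends of a single curve, namely the largest error as a function of the replaced fraction $\varepsilon$. We ask what the lowest possible curve is, and whether one estimator can follow it for all $\varepsilon$.

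For univariate location and $n=\infty$, the median does so (Huber (1964)). Martin et al. (1989) and He and Simpson (1993) studied minimax bias in regression, also with $n=\infty$. For growing dimension the available results concern rates. The squared error is of order $q/n+\varepsilon^2$ for location (Chen et al. (2018)), and of order $pq/n+\varepsilon^2$ for multivariate regression when this quantity is small (Gao (2020)). Both results use Huber's mixture model. Replacement outliers were treated by Diakonikolas et al. (2019) and Dalalyan and Minasyan (2022), among others, and Peng and Neykov (2026) found the location rate near the breakdown point up to constant factors. Iverson et al. (2026) showed that a term of order $\sqrt{\varepsilon q/n}$ is unavoidable in the sensitivity of accurate location estimators. Lee and Valiant (2022) obtained a sharp constant in very high dimensions, for heavy tails without contamination.

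When $pq\gg n$, the rate is the same for every fixed $\varepsilon<1/2$, so the entire effect of the outliers lies in the constant. We show that, in the settings of Section 2, replacement multiplies the attainable squared error by

$$R(\varepsilon)=\max_{0\le t\le\sqrt\varepsilon}\frac{(1+t)^2}{1-2\varepsilon+t^2}=\begin{cases}\dfrac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon},&0\le\varepsilon\le\frac14,\\[3mm]\dfrac{2(1-\varepsilon)}{1-2\varepsilon},&\frac14\le\varepsilon<\frac12.\end{cases}\tag{1.1}$$

The maximum is at $t=\min(\sqrt\varepsilon,1-2\varepsilon)$. One estimator attains (1.1) for all $\varepsilon$ simultaneously. We know of no earlier exact constant for replacement contamination in this regime.

Three ideas are borrowed. High-dimensional samples resemble regular simplices (Hall et al. (2005)). A subsample can be certified by examining all of its large subsets (Steinhardt et al. (2018)). A graph can be peeled into layers of increasing expansion (Wu and Zhang (2007), Goel et al. (2012)). The main new step is the solution of an extremal problem about overlapping simplices.

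Section 2 states the main results and Section 3 describes the extremal problem. The estimator is constructed in Section 4. Section 5 treats two examples and Section 6 contains remarks. All proofs are in the Appendix.

## 2. Definitions and Main Results

Let $\mathcal Z_n$ be the clean sample, $X$ its design matrix and $M=X^tX/n$. For $p\times q$ matrices put

$$\langle\Delta,\Delta'\rangle=\frac n{pq}\operatorname{tr}(\Sigma^{-1}\Delta^tM\Delta'),\qquad\|\Delta\|^2=\langle\Delta,\Delta\rangle.\tag{2.1}$$

In these units least squares on the clean sample has mean squared error exactly 1.

**Definition 1.** The *maximal loss* of an estimator $\widehat{\mathcal B}$ under $m$ replacements is

$$L_m(\widehat{\mathcal B})=\sup_{\mathcal Z_n'}\|\widehat{\mathcal B}(\mathcal Z_n')-\mathcal B\|^2,$$

where $\mathcal Z_n'$ runs over the data sets obtained by changing at most $m$ rows of $\mathcal Z_n$. Both predictors and responses may be changed, except that $x_i=1$ is kept in the location model.

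We need all large parts of the design to carry similar information per observation. For positive definite $M_1,M_2$, let $\lambda_j$ be the eigenvalues of $M_1^{-1}M_2$ and put

$$d_\eta(M_1,M_2)=\sum_j(|\log\lambda_j|-\eta)_+ .$$

Set $d_\eta=\infty$ if either matrix is singular or undefined. For a set $A$ of rows write $M_A=X_A^tX_A/|A|$.

**Definition 2.** A sequence of designs is *regular* if, for every $\eta>0$,

$$\limsup_{n\to\infty}\ \max_{|A|\ge\eta n}d_\eta(M_A,M)<\infty .$$

This forces $p=o(n)$. For normal predictors that is also sufficient (Section 5.1).

Throughout, $n\to\infty$ and $pq/n\to\infty$ in one of three settings:

- **(A)** the location model, with $\Sigma$ known;
- **(B)** regular designs with $p\to\infty$, and $\Sigma$ known;
- **(C)** regular designs with $q=o(n)$, and $\Sigma$ unknown. Here $p\to\infty$ automatically.

For instance, (C) allows $p$ and $q$ both of order $n^{2/3}$.

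**Theorem 1.** *Assume (A), (B) or (C). Let $0<\varepsilon<1/2$ and $m=\lfloor\varepsilon n\rfloor$. For every sequence of estimators and every $r<R(\varepsilon)$,*

$$\liminf_{n\to\infty}\sup_{\mathcal B}P\{L_m(\widehat{\mathcal B})>r\}>0\qquad\text{and}\qquad\liminf_{n\to\infty}\sup_{\mathcal B}E\,L_m(\widehat{\mathcal B})\ge R(\varepsilon).$$

*This holds even if only responses are replaced and the estimator knows $\Sigma$ and $\varepsilon$.*

**Theorem 2.** *Assume (A), (B) or (C). For every $\varepsilon_0<1/2$ and $\delta>0$, the estimator $\widehat{\mathcal B}_n$ of Section 4, with a sufficiently small tuning constant, satisfies*

$$P\{L_m(\widehat{\mathcal B}_n)\le R(m/n)+\delta\ \text{ for all }0\le m\le\varepsilon_0n\}\to1$$

*uniformly in $\mathcal B$ and $\Sigma$. In setting (C) it is equivariant under regression transformations and under nonsingular linear transformations of the predictors and of the responses.*

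Let $\varepsilon_0\uparrow1/2$ and $\delta\downarrow0$ slowly enough along the given sequence of designs. This yields one estimator with $L_{\lfloor\varepsilon n\rfloor}\le R(\varepsilon)+o_P(1)$ for every $\varepsilon<1/2$. Its breakdown point tends to $1/2$ in probability. Since $R(0)=1$, it is asymptotically as accurate as least squares on clean data. In this regime, therefore, nothing is gained by settling for 25% breakdown.

Table 2.1 compares $R$ with two simpler quantities. The first, $1/(1-\varepsilon)$, is the limiting loss of least squares when the replaced rows are known and deleted. The second, $1/(1-2\varepsilon)$, is the most that can be obtained by confusing two parameter values (Section 3). Neither is sharp for any $\varepsilon>0$. Indeed $R(\varepsilon)=1+2\sqrt\varepsilon+O(\varepsilon)$, so replacing 1% of the rows already raises the minimax squared error by 22%.

Table 2.1. The minimax loss and two benchmarks.

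| $\varepsilon$ | 0.01 | 0.05 | 0.10 | 0.15 | 0.25 | 0.30 | 0.40 | 0.45 |
|---|---|---|---|---|---|---|---|---|
| $1/(1-\varepsilon)$ | 1.01 | 1.05 | 1.11 | 1.18 | 1.33 | 1.43 | 1.67 | 1.82 |
| $1/(1-2\varepsilon)$ | 1.02 | 1.11 | 1.25 | 1.43 | 2.00 | 2.50 | 5.00 | 10.00 |
| $R(\varepsilon)$ | 1.22 | 1.58 | 1.92 | 2.26 | 3.00 | 3.50 | 6.00 | 11.00 |

## 3. An Extremal Problem

Split the rows into groups of relative sizes $\mu_i$, and let $z_i$ be the least squares estimate from group $i$. For clean groups the vectors $z_i-\mathcal B$ are nearly orthogonal, with squared norms near $1/\mu_i$. When $pq\gg n$ this holds for all splits into large groups at once. We first study the idealized situation in which it holds exactly.

**Definition 3.** A *configuration* is a finite family of points $z_i$ in a Euclidean space, with masses $\mu_i>0$ that sum to one. A point $\theta$ and an index set $T$ form a *fit of level* $\varepsilon$ if $\mu(T)=1-\varepsilon$ and

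$$\langle z_i-\theta,z_j-\theta\rangle=1_{\{i=j\}}/\mu_i\qquad\text{for all }i,j\in T.\tag{3.1}$$

Each fit is a possible explanation of the data, and an estimate has to be close to all of them. We write $\int f=\sum_i\mu_if_i$.

Say that distinct indices $i,j$ *conflict* if $\|z_i-z_j\|^2\ne1/\mu_i+1/\mu_j$, and call a set *free* if it contains no conflicting pair. The set $T$ of a fit is free.

Starting with all indices, perform the following step for $k=1,2,\dots$. Among the remaining indices choose a nonempty free set $J_k$ that minimizes $\mu(H_k)/\mu(J_k)$, where $H_k$ consists of the remaining indices that conflict with some member of $J_k$. If this ratio is less than one, put

$$\gamma=1-\mu(H_k)/\mu(J_k)\quad\text{on }J_k,$$

and remove $J_k\cup H_k$. Stop when the ratio is at least one or nothing remains. Put $\gamma=0$ outside $\bigcup J_k$. Finally, define weights $w_i\in[0,1]$ and a center $c$ by

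$$s=\int\gamma,\qquad\beta=1+2s,\qquad w_i(\beta+1-w_i)=\beta\gamma_i,\qquad c=\frac{\int wz}{\int w}.\tag{3.2}$$

This construction does not involve $\varepsilon$.

**Theorem 3.** *(a) If a configuration has a fit $(\theta,T)$ of level $\varepsilon<1/2$, then $c$ is well defined and $\|c-\theta\|^2\le R(\varepsilon)$.*

*(b) For $0<\varepsilon<1/2$ and $r<R(\varepsilon)$, there is a configuration with fits $(\theta_l,T_l)$, $l=1,\dots,N$, of level $\varepsilon$ such that $N^{-1}\sum_l\|\theta_l-\bar\theta\|^2>r$, where $\bar\theta$ is the average of the $\theta_l$.*

The configurations in (b) explain the change of formula at 25%. For $\varepsilon\le1/4$ they contain no conflicts, so the worst contamination makes all groups look mutually consistent. For $\varepsilon>1/4$ it pays to spend part of the outliers on creating two rival groups, which the estimator must both discard.

Two fits of level $\varepsilon$ share a set of mass at least $1-2\varepsilon$. By (3.1), both lie within squared distance $1/(1-2\varepsilon)$ of the mean of that set. Hence more than two fits are needed to approach $R(\varepsilon)$.

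## 4. The Estimator

Fix $\varepsilon_0<1/2$ and a tuning constant $0<\eta\le1-2\varepsilon_0$. A *block* is a set $A$ of at least $\eta n$ rows of the observed data. Let $\mu_A=|A|/n$, let $\widehat B_A$ be the least squares estimate from $A$, and let $S_A$ be its residual covariance matrix with divisor $|A|-p$.

### 4.1. Standardization

Among the sets $T$ of $n-\lfloor\varepsilon_0n\rfloor$ rows, choose one that minimizes

$$\max_{\text{blocks }A\subset T}\{d_{\eta/20}(M_A,M_T)+d_{\eta/20}(S_A,S_T)\},\tag{4.1}$$

breaking ties by row numbers. Put $\widehat M=M_T$ and $\widehat\Sigma=S_T$. If $\Sigma$ is known, omit the second term in (4.1) and put $\widehat\Sigma=\Sigma$.

Let $\langle\cdot,\cdot\rangle_*$ and $\|\cdot\|_*$ be given by (2.1) with $\widehat M,\widehat\Sigma$ in place of $M,\Sigma$. Also put

$$|\Delta|_*=\sqrt{n/(pq)}\ \|\widehat M^{1/2}\Delta\widehat\Sigma^{-1/2}\|_{\rm op},\qquad\omega=\min(p,\,pq/n).$$

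### 4.2. The center of the plausible fits

Call a pair $(B,T)$ with $|T|\ge(1-\varepsilon_0)n$ *plausible* if, for all blocks $A,A'\subset T$ that are equal or disjoint, the least squares estimates are unique and

$$\Big|\sqrt{\mu_A\mu_{A'}}\,\langle\widehat B_A-B,\widehat B_{A'}-B\rangle_*-1_{\{A=A'\}}\Big|\le\eta,\tag{4.2}$$

$$|\widehat B_A-B|_*\le\omega^{-1/4}.\tag{4.3}$$

Condition (4.3) is omitted in setting (A).

**Definition 4.** The estimator $\widehat{\mathcal B}_n$ is the minimizer of the strictly convex function

$$\Psi(B')=\max_{(B,T)\text{ plausible}}\big\{\|B'-B\|_*^2-R(1-|T|/n)\big\}.$$

If (4.1) is infinite for all $T$, or no pair is plausible, least squares is used instead.

All the criteria are invariant, so the equivariance claimed in Theorem 2 is immediate. The next result is a deterministic, approximate version of Theorem 3(a).

**Theorem 4.** *For $\varepsilon_0<1/2$ and $\delta>0$ there is an $\eta_0>0$, not depending on $n$, $p$ or $q$, with the following property. If $\eta\le\eta_0$ and the data admit a plausible pair, then $\Psi(\widehat{\mathcal B}_n)\le\delta$, and $\widehat{\mathcal B}_n$ is a convex combination of plausible matrices $B$.*

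## 5. Examples

### 5.1. Normal predictors

**Proposition 1.** *Let the $\mathbf x_i$ be i.i.d. from a nonsingular centered normal distribution, or let $\mathbf x_i=(1,\mathbf u_i^t)^t$ with i.i.d. nonsingular normal $\mathbf u_i$. If $p=o(n)$, the designs are almost surely regular.*

Thus Theorems 1 and 2 apply conditionally on such predictors when the other requirements of (B) or (C) hold.

### 5.2. S-estimators

High efficiency and a high breakdown point do not imply that an estimator is near the curve $R$. Let $\rho_0$ be continuous and strictly increasing on $[0,1]$, with $\rho_0(0)=0$ and $\rho_0=1$ on $[1,\infty)$. The rescaled biweight is an example. For positive definite $V$ with $\det V=1$, put

$$D_i^2(B,V)=q^{-1}(\mathbf y_i-B^t\mathbf x_i)^tV^{-1}(\mathbf y_i-B^t\mathbf x_i).$$

The S-estimator $\widehat{\mathcal B}^S$ with asymptotic breakdown point $b\le1/2$ minimizes $\sigma$ subject to $n^{-1}\sum_i\rho_0(D_i/\sigma)=b$. This is a reparametrization of the definition in Van Aelst and Willems (2005).

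**Proposition 2.** *Assume (C) with $q\to\infty$, and fix $\rho_0$ and $0<\varepsilon<b$. There is a $\kappa>0$ such that $P\{L_{\lfloor\varepsilon n\rfloor}(\widehat{\mathcal B}^S)\ge e^{\kappa q}\}\to1$.*

This agrees with the loss of robustness of S-estimators in high dimensions described by Rocke (1996).

## 6. Remarks

The estimator searches over exponentially many subsets, and we do not know whether $R$ can be attained in polynomial time whenever $pq/n\to\infty$. Theorem 4 is proved by compactness and gives no practical value of $\eta$.

Some growth condition on $pq$ is necessary. In the location model with $q=o(n)$, the bias term $\varepsilon^2$ makes the loss (2.1) diverge. We have not treated a finite positive limit of $pq/n$, nor designs with a fixed $p>1$.

## Appendix

**Proof of Theorem 3(a).** Put $h=1-\varepsilon$, $a=\sqrt{(1+s)/2}$ and $J=\bigcup J_k$. Let $O_k=(J_1\cup\dots\cup J_k)\setminus T$ and $O=J\setminus T$. Let $U$ be the set of indices left when the construction stops, and write $\gamma_{(k)},w_{(k)}$ for the values of $\gamma,w$ on $J_k$.

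*Step 1: counting.* Every index in conflict with $J_1\cup\dots\cup J_k$ lies in $H_1\cup\dots\cup H_k$. In particular $J$ is free. The set $J_k\cup J_{k+1}$ was a competitor at step $k$, so $\gamma_{(k)}\ge\gamma_{(k+1)}$. Since $w$ is an increasing function of $\gamma$, also $w_{(k)}\ge w_{(k+1)}$.

The set $J_k\cap T$, if nonempty, was a competitor too, and its conflicts among the remaining indices lie in $H_k\setminus T$. Thus $\mu(H_k\setminus T)\ge(1-\gamma_{(k)})\mu(J_k\cap T)$, or equivalently

$$\mu(H_k\cap T)\le(1-\gamma_{(k)})\,\mu(J_k\setminus T).\tag{A.1}$$

In the same way the stopping rule gives $\mu(U\cap T)\le\mu(U)/2$. Adding these bounds shows that $h\le\mu(J)+\mu(U)/2-\int_O\gamma$. The total mass is $1=2\mu(J)-s+\mu(U)$, so $\mu(J)+\mu(U)/2=a^2$. Therefore

$$\int_O\gamma\le a^2-h,\qquad\int_O(1-\gamma)\le\mu(J)-s\le1-a^2.\tag{A.2}$$

In particular $s\ge1-2\varepsilon>0$, and $c$ is well defined.

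*Step 2: one inequality per layer.* Let $\xi_i=(\|z_i-\theta\|^2-1/\mu_i)/2$, which vanishes on $T$. If $i$ and $j$ do not conflict, then $\langle z_i-\theta,z_j-\theta\rangle=1_{\{i=j\}}/\mu_i+\xi_i+\xi_j$. So every $f$ supported on a free set satisfies

$$\Big\|\int f\,(z-\theta)\Big\|^2=\int f^2+2\int f\int f\xi.\tag{A.3}$$

Put $P_k=\int_{O_k}\xi_+$, $Q_k=\int_{O_k}\xi_+^2$ and $F_k=\int_{O_k}(1-\gamma)$. Let $T_k'=T\setminus(H_1\cup\dots\cup H_k)$. The set $O_k\cup T_k'$ is free, and $\mu(T_k')\ge h-F_k$ by (A.1).

Take $f=-\xi_+$ on $O_k$ and $f=Q_k$ on $T_k'$. Then (A.3) gives $0\le Q_k\{1+2P_k-\mu(T_k')Q_k\}$. Hence

$$(h-F_k)Q_k\le1+2P_k,\tag{A.4}$$

which is also true if $Q_k=0$.

Now $h-F_k\ge a^2-\varepsilon$ by (A.2), and $P_k\le\sqrt{\varepsilon Q_k}$ because $\mu(O_k)\le\varepsilon$. So (A.4) implies $a^2Q_k\le(1+\sqrt{\varepsilon Q_k})^2$. As $a^2\ge h>\varepsilon$, it follows that

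$$Q_k\le\bar Q:=(a-\sqrt\varepsilon)^{-2}.$$

Using this bound in the term $F_kQ_k$ of (A.4), we get $hQ_k-2P_k-\bar QF_k\le1$.

*Step 3: summing the layers.* Multiply the last inequality by $w_{(k)}-w_{(k+1)}\ge0$, with $w_{(k+1)}=0$ after the last layer, and sum over $k$. This gives

$$\int_Ow\,\{h\xi_+^2-2\xi_+-\bar Q(1-\gamma)\}\le1.$$

For any $t>0$ we have $2(1+t)x-thx^2\le(1+t)^2/(th)$ for all $x$. Therefore

$$2\int w\xi\le t+\int_O\Big\{\frac{(1+t)^2}{th}\,w+t\bar Q\,w(1-\gamma)\Big\}.$$

By (3.2), $w\le\gamma$ and $w(1-\gamma)\le w(1-w)=\beta(\gamma-w)$. Suppose that

$$\Lambda\ge\max\{(1+t)^2/(th),\ t\beta\bar Q\}.\tag{A.5}$$

Then the integrand is at most $\Lambda\gamma$, and (A.2) yields

$$1+2\int w\xi\le\beta':=1+t+\Lambda(a^2-h).$$

Let $W=\int w\le s$. By (3.2), $\int w^2=(\beta+1)W-\beta s$. So (A.3) with $f=w$ gives

$$W^2\|c-\theta\|^2\le(\beta+\beta')W-\beta s.\tag{A.6}$$

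It remains to choose $t$ and $\Lambda$. Put $u=\sqrt{s/(1+s)}$, so that

$$u^2\le\frac12,\qquad s=\frac{u^2}{1-u^2},\qquad a^2=\frac1{2(1-u^2)},\qquad\beta=\frac{1+u^2}{1-u^2}.$$

*Step 4: the case $\varepsilon\le1/4$.* Take $t=\sqrt{1-h/a^2}\le\sqrt\varepsilon$. Since $\sqrt\varepsilon\le1/(2a)$ and $a-1/(2a)=au^2$, we have

$$a-\sqrt\varepsilon\ge au^2,\qquad a^2t^2=a^2-1+\varepsilon\le a^2u^4.$$

In particular $t\le u^2$. If $t>0$, take

$$\Lambda=\frac{(1+t)^2}{th}=\frac{1+t}{t(1-t)a^2}.$$

Then $t\beta\bar Q\le t\beta/(a^2u^4)\le\Lambda$, because $x^2(1-x)/(1+x)$ increases on $[0,1/2]$. So (A.5) holds, and $\beta'=(1+t)/(1-t)\le\beta$. If $t=0$, then $O$ is empty by (A.2), and (A.6) holds with $\beta'=1$.

In both cases the right side of (A.6) equals

$$\beta'(2W-s)-(\beta-\beta')(s-W)\le\beta'W^2/s.$$

Since $s(1-t^2)=1-2\varepsilon+t^2$, we have $\beta'/s=(1+t)^2/(1-2\varepsilon+t^2)\le R(\varepsilon)$.

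*Step 5: the case $\varepsilon>1/4$.* Put $v=\sqrt{1-2\varepsilon}$, so that $h=(1+v^2)/2$ and $R(\varepsilon)=(1+v^2)/v^2$. Take $t=uv$ and $\Lambda=2(1+u^2)/(uv)$. The Cauchy-Schwarz inequality gives

$$(1+uv)^2\le(1+u^2)(1+v^2),\qquad a-\sqrt\varepsilon=a\Big\{1-\sqrt{(1-u^2)(1-v^2)}\Big\}\ge auv.$$

These imply the two inequalities in (A.5). Using $a^2-h=(s-v^2)/2$ and then $v/u\ge2-u/v$, we find

$$(1-u^2)(\beta+\beta')=2+(1+u^2)\frac uv-(1-u^2)\frac vu\le\frac{2u}v(1+uv).$$

Consequently

$$(\beta+\beta')^2\le\frac{4u^2(1+u^2)(1+v^2)}{v^2(1-u^2)^2}=4R(\varepsilon)\beta s,$$

and the right side of (A.6) is at most $R(\varepsilon)W^2$. ∎

**Proof of Theorem 3(b).** Let $h=1-\varepsilon$ and

$$t=\min(\sqrt\varepsilon,1-2\varepsilon),\qquad d=\frac{ht^2}{1-t^2}\in(0,\varepsilon],\qquad s=1-2\varepsilon+2d,\qquad g=\varepsilon-d.$$

Then $s+2g=1$, $s+g=h+d$ and $t^2=d/(h+d)$.

Give the index set $C=\{0,1\}^K$ total mass $s$, distributed as $K$ independent Bernoulli$(d/s)$ variables. Let $C_l$ be the subset on which coordinate $l$ equals 1. Thus $\mu(C_l)=d$, and $\mu(C_l\cap C_{l'})=d^2/s$ for $l\ne l'$. Add two indices $+$ and $-$ of mass $g$ each. If $g=0$, omit them and all terms that involve them.

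Take orthogonal vectors $\zeta_i$, $i\in C\cup\{+\}$, with $\|\zeta_i\|^2=1/\mu_i$. With bars denoting $\mu$-weighted means, put $z_i=\zeta_i-\bar\zeta_C$ and $z_-=-z_+$.

For $T=(C\setminus C_l)\cup\{+\}$, which has mass $h$, define

$$\theta_l^+=\bar z_T+t(\bar z_T-\bar z_{C_l}).$$

The vectors $z_i-\bar z_T$, $i\in T$, have inner products $1_{\{i=j\}}/\mu_i-1/h$. The vector $t(\bar z_T-\bar z_{C_l})$ is orthogonal to them and has squared norm $t^2(1/h+1/d)=1/h$. So $(\theta_l^+,T)$ is a fit.

The vector $z_+$ is orthogonal to every $z_i$ with $i\in C$. Reflecting along $z_+$ therefore gives a second fit $\theta_l^-$, with index set $(C\setminus C_l)\cup\{-\}$. Explicitly,

$$\theta_l^\pm=\frac1{1-t}\Big(\pm\frac g{h+d}\,z_+-t\,\bar z_{C_l}\Big).$$

The vectors $z_+,\bar z_{C_1},\dots,\bar z_{C_K}$ are orthogonal, with $\|z_+\|^2=1/g+1/s$ and $\|\bar z_{C_l}\|^2=1/d-1/s$. Hence

$$\|\theta_l^\pm\|^2=\frac{g+s-d}{(1-t)^2(h+d)s}=\frac{1+t}{(1-t)s}=\frac{(1+t)^2}{1-2\varepsilon+t^2}=R(\varepsilon).$$

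The average of these $2K$ points has squared norm $O(1/K)$, so it suffices to take $K$ large. ∎

**Proof of Theorem 1.** After linear transformations we may assume that $M=I$ and $\Sigma=I$. Choose $\varepsilon'<\varepsilon$ with $R(\varepsilon')>r$. Take the configuration of Theorem 3(b) at level $\varepsilon'$, and write $r'=N^{-1}\sum_l\|\theta_l-\bar\theta\|^2>r$. Choose $0<\eta<\min_i\mu_i$ with $e^{-3\eta}r'>r$.

Partition the rows into sets $A_i$ with $|A_i|/n\to\mu_i$, and write $X_i=X_{A_i}$. Let $\Pi$ project onto the orthogonal complement of all eigenvectors of the matrices $M_{A_i}$ whose eigenvalues exceed $e^{2\eta}$. By regularity $\operatorname{rank}\Pi=p-O(1)$, and $\Pi=1$ in setting (A). In every setting, $\operatorname{rank}\Pi/p\to1$.

Put $\tau^2=e^{-3\eta}/n$. For large $n$ we have $\|\Pi X_i^tX_i\Pi\|_{\rm op}\le\mu_i/\tau^2$, so the matrix

$$\Omega_i=(X_i^tX_i)^{-1}-\tau^2\Pi/\mu_i$$

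is positive semidefinite.

Take the following independent random objects:

- a linear map $\Gamma(z)=\sum_jz^{(j)}G_j$, where the $z^{(j)}$ are orthonormal coordinates of $z$ and the $G_j$ are independent standard normal $p\times q$ matrices;
- matrices $N_i$ with $q$ independent $N(0,\Omega_i)$ columns;
- matrices $N_i'$ with $q$ independent $N(0,\,I-X_i(X_i^tX_i)^{-1}X_i^t)$ columns;
- a $p\times q$ matrix $\Xi$ with independent $N(0,\sigma^2)$ entries.

Define one response matrix $Y$ and $N$ parameter values by

$$Y_{A_i}=X_i\{\Xi+\tau\Pi\Gamma(z_i)+N_i\}+N_i',\qquad B_l=\Xi+\tau\Pi\Gamma(\theta_l).$$

By (3.1), the matrices $\tau\Pi\Gamma(z_i-\theta_l)+N_i$, $i\in T_l$, are independent and have independent $N(0,(X_i^tX_i)^{-1})$ columns. So the rows of $Y-XB_l$ in $\bigcup_{i\in T_l}A_i$ are exactly i.i.d. standard normal. Complete them with fresh normal rows to an $n\times q$ matrix $E_l$. For large $n$, the matrix $Y$ differs from $XB_l+E_l$ in at most $m$ rows.

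Let $L^{(l)}$ be the maximal loss at the parameter $B_l$ and the errors $E_l$. Then $L^{(l)}\ge\|\widehat{\mathcal B}(X,Y)-B_l\|^2$, and hence

$$\frac1N\sum_lL^{(l)}\ge\frac1N\sum_l\|B_l-\bar B\|^2.$$

The right side does not involve $\Xi$. It tends in probability to $e^{-3\eta}r'>r$ by the law of large numbers. It follows that

$$\max_lP(L^{(l)}>r)\ge1/N-o(1),\qquad\max_lE\min(L^{(l)},Nr)\ge r-o(1),$$

uniformly in $\sigma$.

For fixed $n$, the total variation distance between the laws of $(B_l,E_l)$ and $(\Xi,E_l)$ tends to zero as $\sigma\to\infty$. In the second pair the parameter is independent of the errors, as the model requires. So the two bounds hold for the suprema over $\mathcal B$. Letting $r\uparrow R(\varepsilon)$ in the second one completes the proof. ∎

**Proof of Theorem 4.** For each $T$ the plausible matrices $B$ form a compact set. At the minimizer of $\Psi$, zero lies in the convex hull of the gradients of the active terms. So there is a distribution $\pi$ on the active pairs such that

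$$\widehat{\mathcal B}_n=E_\pi B,\qquad\Psi(\widehat{\mathcal B}_n)=E_\pi\|B-E_\pi B\|_*^2-E_\pi R(1-|T|/n).$$

Any two plausible sets meet in a block of mass at least $1-2\varepsilon_0$. By (4.2), the squared distance between two plausible matrices is therefore at most $C_0=8/(1-2\varepsilon_0)$.

Fix an integer $N>2C_0/\delta$, and suppose that $\Psi(\widehat{\mathcal B}_n)>\delta$. The expected empirical variance of $N$ independent draws from $\pi$ is $1-1/N$ times the variance under $\pi$. Hence there are plausible pairs $(B_l,T_l)$ with

$$\frac1N\sum_{l=1}^N\big\{\|B_l-\bar B\|_*^2-R(1-|T_l|/n)\big\}\ge\delta/2.\tag{A.7}$$

If the theorem were false, (A.7) would hold for a sequence of data sets with $\eta\to0$. The sets $T_1,\dots,T_N$ divide the rows into $2^N$ possibly empty cells. Pass to a subsequence along which the masses of the cells converge, and retain the cells with a positive limit. These are eventually blocks.

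Consider the vectors $B_l-B_1$, together with $\widehat B_A-B_1$ for the retained cells $A$ that lie in some $T_l$. By (4.2) their norms are bounded. Along a further subsequence their Gram matrix converges, and the limit is the Gram matrix of vectors $\theta_l,z_A$ in a Euclidean space. If the cell outside all the $T_l$ is retained, give it an arbitrary point.

We obtain a configuration in which each $\theta_l$ belongs to a fit of level $\lim(1-|T_l|/n)\le\varepsilon_0$. Since $\sum_l\|\theta_l-\bar\theta\|^2\le\sum_l\|\theta_l-c\|^2$, Theorem 3(a) shows that the left side of (A.7) has a nonpositive limit. This is a contradiction. ∎

We use three standard facts about a standard normal vector $g$ and a standard normal $N\times k$ matrix $G$.

1. A 1-Lipschitz function of $g$ exceeds its median by more than $x$ with probability at most $e^{-x^2/2}$.
2. The event $s_{\max}(G)>\sqrt N+\sqrt k+x$ has probability at most $e^{-x^2/2}$. For $N\ge k$, so does the event $s_{\min}(G)<\sqrt N-\sqrt k-x$ (Davidson and Szarek (2001)).
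3. There is an absolute constant $c_0>0$ such that, for symmetric $Q$,
$$P(|g^tQg-\operatorname{tr}Q|>x)\le2\exp\{-c_0\min(x^2/\|Q\|_F^2,\ x/\|Q\|_{\rm op})\}$$
(Rudelson and Vershynin (2013)).

**Lemma 1.** *(a) The function $d_\eta$ is symmetric and invariant under congruence, and*
$$d_{\eta+\eta'}(M_1,M_3)\le d_\eta(M_1,M_2)+d_{\eta'}(M_2,M_3).$$

*(b) Fix $\alpha,\eta>0$, and let $G$ be a standard normal $N\times k$ matrix with $\alpha n\le N\le n$ and $k=o(n)$. There is a constant $C=C(\alpha,\eta)$ such that $P\{d_\eta(G^tG/N,I)>C\}\le e^{-n}$ for large $n$.*

**Proof.** (a) Symmetry and invariance are clear. The product of the $j$ largest eigenvalues of $M_1^{-1}M_2$ is the maximum of $\det(V^tM_2V)/\det(V^tM_1V)$ over matrices $V$ with $j$ independent columns. Its logarithm therefore obeys the triangle inequality. With the eigenvalues in decreasing order,

$$\sum_i(\log\lambda_i-\eta)_+=\max_{j\ge0}\Big\{\sum_{i\le j}\log\lambda_i-j\eta\Big\}.$$

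This proves the inequality for the eigenvalues above one. Interchanging the matrices handles those below one.

(b) Choose $0<\tau<1/2$ so that $(1\pm2\tau)^2\in[e^{-\eta},e^\eta]$. Consider the distance from the vector of singular values of $G$ to the cube $[(1-\tau)\sqrt N,(1+\tau)\sqrt N]^k$. It is 1-Lipschitz in $G$ for the Frobenius norm, and by fact 2 its median is zero for large $n$. By fact 1 it is at most $2\sqrt n$, except with probability $e^{-2n}$. In that case at most $4/(\alpha\tau^2)$ eigenvalues contribute to $d_\eta$, and $s_{\max}(G)\le C_1\sqrt N$ for a constant $C_1$.

If in addition $s_{\min}(G)\le x\sqrt N$, then some point $v$ in an $(x/C_1)$-net of the unit sphere has $\|Gv\|_2\le2x\sqrt N$. For $x<1/2$, a union bound and the chi-square Chernoff bound show that this has probability at most $(3C_1/x)^k(4ex^2)^{N/2}$. For a small fixed $x$ this is eventually below $e^{-2n}$. ∎

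**Proof of Theorem 2.** By equivariance assume that $\mathcal B=0$, $M=I$ and $\Sigma=I$. Write $|\Delta|=\sqrt{n/(pq)}\,\|\Delta\|_{\rm op}$. Fix $\eta$ so small that Theorem 4 applies with $\delta/2$. Constants $C$ may depend on $\eta$, but not on $n$ or on the replacements.

*The clean sample.* For a block $A$ of the clean sample,

$$\sqrt{\mu_A}\,\widehat B_A=n^{-1/2}M_A^{-1/2}G_A,$$

where $G_A$ is a standard normal $p\times q$ matrix. These matrices are independent for disjoint blocks. Regularity gives $\|M_A^{-1}\|_{\rm op}\le C$. Together with $p\to\infty$ it also gives $\operatorname{tr}(M_A^{-1})/p\to1$ uniformly in $A$. Both statements are trivial in setting (A).

For equal or disjoint blocks, $\sqrt{\mu_A\mu_{A'}}\langle\widehat B_A,\widehat B_{A'}\rangle$ is thus a normal quadratic form with mean $1_{\{A=A'\}}+o(1)$. Its matrix has operator norm and squared Frobenius norm at most $C/(pq)$. There are at most $4^n$ pairs of blocks, and $pq/n\to\infty$. So by fact 3, with probability tending to one, all such pairs satisfy

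$$\big|\sqrt{\mu_A\mu_{A'}}\langle\widehat B_A,\widehat B_{A'}\rangle-1_{\{A=A'\}}\big|\le\eta/4.\tag{A.8}$$

By fact 2 with $x=2\sqrt n$, with probability tending to one, all blocks satisfy

$$|\widehat B_A|^2\le C(q+n)/(pq)\le2C/\omega.\tag{A.9}$$

In setting (C), $(|A|-p)S_A$ is a Wishart matrix with $|A|-p$ degrees of freedom. Lemma 1(b) and a union bound give $\max_Ad_{\eta/40}(S_A,I)\le C$ with probability tending to one.

We work on the intersection of these events. The rest of the argument is deterministic. Consider any replacement of at most $m\le\varepsilon_0n$ rows, and let $T_0$ consist of $n-m$ unchanged rows.

*The standardization.* In setting (A) the two inner products coincide. In (B) and (C), Lemma 1(a) bounds (4.1) for any $T\subset T_0$ of the required size, and hence also for the minimizing $T$. The minimizing set meets $T_0$ in a clean block. Applying Lemma 1(a) through that block gives

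$$d_{\eta/10}(\widehat M,I)+d_{\eta/10}(\widehat\Sigma,I)\le C.$$

So $|\cdot|$ and $|\cdot|_*$ are equivalent up to a constant. Moreover, each of $\widehat M$ and $\widehat\Sigma^{-1}$ is the sum of a matrix with eigenvalues in $[e^{-\eta/10},e^{\eta/10}]$ and a matrix of bounded trace norm. Expanding the trace and using $e^{\eta/5}-1\le\eta/4$, we get

$$|\langle\Delta,\Delta'\rangle_*-\langle\Delta,\Delta'\rangle|\le\frac\eta4\|\Delta\|\|\Delta'\|+C\,|\Delta|\,|\Delta'|.\tag{A.10}$$

*Conclusion.* In (B) and (C) we have $\omega\to\infty$. By (A.8)–(A.10), the pair $(0,T_0)$ is plausible for large $n$. In (A) this follows from (A.8) alone. Theorem 4 now yields

$$\|\widehat{\mathcal B}_n\|_*^2\le R(m/n)+\delta/2,$$

which finishes the proof in setting (A).

In (B) and (C), let $(B,T)$ be any plausible pair. Applying (4.3) to the block $T\cap T_0$, for this pair and for $(0,T_0)$, gives $|B|_*\le2\omega^{-1/4}$. By convexity the same bound holds for $\widehat{\mathcal B}_n$. Then (A.10) gives

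$$(1-\eta/4)\|\widehat{\mathcal B}_n\|^2\le R(m/n)+\delta/2+o(1).$$

Since $R(m/n)\le R(\varepsilon_0)$, the claim follows if $\eta$ was chosen small enough. ∎

**Proof of Proposition 1.** By invariance we may take the normal vectors to be standard. Without an intercept, apply Lemma 1(b) to each of the at most $2^n$ sets $A$. The Borel-Cantelli lemma bounds $\max_{|A|\ge\eta n}d_{\eta/2}(M_A,I)$ for large $n$, and Lemma 1(a) gives regularity. Only countably many values of $\eta$ are needed.

With an intercept, write $M_A=K_A\operatorname{diag}(1,C_A)K_A^t$. Here $C_A$ is the covariance matrix of the $\mathbf u_i$ in $A$, and $K_A$ is the identity matrix with first column replaced by $(1,\bar{\mathbf u}_A^t)^t$. Lemma 1(b) applies to the Wishart matrix $|A|C_A$. By fact 2 the means $\bar{\mathbf u}_A$ are eventually uniformly bounded, and so are $K_A$ and $K_A^{-1}$. Since $K_AK_A^t-I$ has rank at most two, $d_0(K_AK_A^t,I)$ is bounded. Lemma 1(a) completes the proof. ∎

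**Proof of Proposition 2.** Take $\mathcal B=0$, $M=I$ and $\Sigma=I$. Define $0<u_1<u_2<1$ by

$$(1-\varepsilon)\rho_0(u_1)=b-\varepsilon,\qquad(1-\varepsilon)\rho_0(u_2)=b.$$

Choose $\kappa>0$ with $e^\kappa<u_2/u_1$, and put $F=e^{\kappa q}$. For unit vectors $\mathbf x,\mathbf y$ and $t>0$, replace $\lfloor\varepsilon n\rfloor$ rows by $(t\mathbf x,tF\mathbf y)$. The following statements hold with probability tending to one, uniformly in $t$.

At $B=F\mathbf x\mathbf y^t$ and $V=e^{-2\kappa}\{I+(F^2-1)\mathbf y\mathbf y^t\}$, the new rows have $D_i=0$. The clean rows have $D_i\le e^\kappa(\|\mathbf e_i\|_2+|\mathbf x^t\mathbf x_i|)/\sqrt q$. The clean design satisfies $\sum_i(\mathbf x^t\mathbf x_i)^2=n$, so this bound is $e^\kappa+o(1)$ for all but $o(n)$ rows. Hence the minimal scale satisfies $\sigma\le e^\kappa/u_2+o(1)$.

For any $(B,V)$ and any set $A$ of at least $\eta n$ clean rows, the arithmetic-geometric mean inequality and Lemma 1(b) give

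$$\frac1{|A|}\sum_{i\in A}D_i^2\ge\frac{|A|-p}{q|A|}\operatorname{tr}(V^{-1}S_A)\ge(1-o(1))\det(S_A)^{1/q}=1-o(1).\tag{A.11}$$

So, for each fixed $\eta>0$, fewer than $\eta n$ clean rows have $D_i<1-\eta$. At the S-estimate the clean rows therefore contribute at least $(1-\varepsilon)\rho_0(u_2e^{-\kappa})-o(1)$ to the constraint. This exceeds $b-\varepsilon$ by a positive constant, so the new rows must have $D_i<\sigma$.

At least $(1-b-\varepsilon)n$ clean rows also have $D_i<\sigma$. The first inequality in (A.11) and $\det V=1$ then bound $V$ independently of $t$. Hence $(\widehat{\mathcal B}^S)^t\mathbf x\to F\mathbf y$ as $t\to\infty$. The maximal loss is thus at least $nF^2/(pq)\ge e^{2\kappa q}/q$, which exceeds $e^{\kappa q}$ for large $q$. ∎
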